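# Lower bounds for the small-energy expansion of the Lyapounov exponent of a non-Hermitian chain with random phases

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Lyapounov exponent $\gamma(E)$ of the Feinberg–Zee hopping chain near $E=0$, for independent bond phases with an arbitrary non-degenerate law. We prove that $\gamma$ has an asymptotic expansion to all orders in powers of $E$ and $\bar E$ if and only if this law is uniform. If the law is not carried by a regular polygon and its first harmonic has order $q$, the expansion fails exactly at order $4q-2$. An expansion along rays survives for every law with a density. We prove that it diverges factorially in almost every direction, unless the law belongs to the wrapped Cauchy family. That family, which contains the uniform law, is left open.

## 1 Introduction

Random non-Hermitian chains have been studied intensively since the work of Hatano and Nelson [1]. One of the simplest with a two-dimensional spectrum is the model of Feinberg and Zee [2],

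$$\mathrm e^{i\theta_n}\psi_{n+1}+\mathrm e^{i\chi_n}\psi_{n-1}=E\psi_n . \tag{1.1}$$

For uniform phases, Derrida, Jacobsen and Zeitak [3] obtained formal series for the Lyapounov exponent and the density of states,

$$\gamma(E)=\frac{|E|^2}{2\pi}+\frac{|E|^4}{6\pi^2}+\cdots,\qquad \rho(E)=\frac1{\pi^2}+\frac{4|E|^2}{3\pi^3}+\cdots . \tag{1.2}$$

They gave numerical evidence of divergence, and proposed extending the expansion to non-uniform phases. We determine here how far such an extension can go.

Band centre expansions for Hermitian chains go back to [4,5], and were justified for suitable densities in [6]. Sadel and Schulz-Baldes [7] proved expansions to all orders for random group elements near the identity, and the leading order near a fixed rotation. These results bound the remainders from above. For Eq. (1.1) with random signs, Amir, Hatano and Nelson [8] found numerically that $\gamma$ is anisotropic near $0$. We know of no earlier proof, for this chain, that the power series at $0$ breaks down or that the expansion diverges.

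All phases are taken independent, with one law for the $\theta_n$ and one for the $\chi_n$. The spectrum depends only on the independent bond variables $b_n=-\mathrm e^{i(\theta_{n-1}+\chi_n)}$, which we assume are not constant. Put

$$\mu_k=\langle b^k\rangle,\qquad m=\mu_1,\qquad a=\frac{1+|m|^2}{1-|m|^2},$$

$$q=\min\{k\ge1:\mu_k\ne0\},\qquad d=\min\{k\ge1:|\mu_k|=1\},\qquad \ell=\min(2q,d),$$

with $\min\emptyset=\infty$. Thus $q=\infty$ means that $b$ is uniform, and $d<\infty$ that it lies on a regular $d$-gon. Random signs correspond to $d=2$. We write $E=\varepsilon\mathrm e^{i\alpha}$.

**Result 1.** *Let $d\ge3$. There are smooth functions $\gamma_n$ such that, for every $M$ and uniformly in $\alpha$,*

$$\gamma(\varepsilon \mathrm e^{i\alpha})=\sum_{n=2}^M\gamma_n(\alpha)\varepsilon^n+O(\varepsilon^{M+1}). \tag{1.3}$$

*With $0<\vartheta<\pi$, the first is*

$$\gamma_2=\frac a4\Big(\frac{\sin\vartheta}{\vartheta}-\cos\vartheta\Big),\qquad -\cos\vartheta=c:=\frac{2\,\mathrm{Re}(\bar m\,\mathrm e^{2i\alpha})}{1+|m|^2}. \tag{1.4}$$

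*As $\varepsilon\to0$, the mean density of states in $|E|\le\varepsilon$ tends to a limit which is at least $1/\pi^2$, with equality exactly when $m=0$.*

Let $k_*$ be the least integer $k$ for which no polynomial $P(E,\bar E)$ satisfies $\gamma=P+o(|E|^k)$.

**Result 2.** *One has $k_*=\infty$ if and only if $b$ is uniform. For every other law,*

$$k_*=2\ell-2,$$

*with one possible exception: when $d=2q\ge4$, there are at most two values of $|\mu_q|$ for which $2\ell-2<k_*\le3\ell-4$ instead. Whenever $k_*<\infty$, the measure $\rho$ has no density of class $C^{k_*-2}$ near $0$.*

For example, the phase density $(1+\eta\cos q\varphi)/2\pi$ gives $k_*=4q-2$, however small $\eta\neq0$ is. The $d$-state clock model gives $k_*=2d-2$.

**Result 3.** *Suppose that $\sup_{k\ge1}|\mu_k|<1$, as holds for any law with a density. Suppose also that the law is not wrapped Cauchy, that is, $\mu_p\ne m^p$ for some $p\ge2$. Then for almost every $\alpha$*

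$$0<\limsup_{n\to\infty}\big(|\gamma_n(\alpha)|/n!\big)^{1/n}<\infty . \tag{1.5}$$

The uniform law is wrapped Cauchy with $m=0$, so the divergence of Eq. (1.2) itself is not settled here. For that law we prove only that the series for the invariant distribution, from which Eq. (1.2) was derived, diverges almost everywhere (Appendix D).

Section 2 recalls how test functions give bounds on $\gamma$. Sections 3, 4 and 5 prove the three results in turn. Laws on polygons and one explicit calculation are deferred to the appendices.

## 2 The Lyapounov exponent and the density of states

Multiplying $\psi_n$ by $\exp(i\sum_{k<n}\theta_k)$ turns Eq. (1.1) into the iteration of the matrices $M_n(x,y)=(Ex+b_ny,\,x)$, and

$$\gamma(E)=\lim_{n\to\infty}\frac1n\langle\log\|M_n\cdots M_1\|\rangle,\qquad \rho=\frac1{2\pi}\Delta\gamma . \tag{2.1}$$

For independent, identically distributed, non-constant pairs $(\theta_n,\chi_n)$, the normalised counting measure of the Dirichlet eigenvalues converges weakly to $\rho$ almost surely [9, Theorem 1.1].

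The change $(b,E)\to(\zeta^2b,\zeta E)$ with $|\zeta|=1$ preserves $\gamma$. We use it to arrange that $b^d=1$ when $d<\infty$.

A function on $\mathbb C^2\setminus\{0\}$ has *charge* $\nu$ if $F(\lambda x,\lambda y)=F(x,y)+\nu\log|\lambda|$. Functions of charge $0$ are functions of $z=y/x$ on the Riemann sphere. Define

$$TF(x,y)=\langle F(Ex+by,x)\rangle .$$

For a real continuous $F$ of charge $1$ and a constant $g$,

$$TF-F\ge g\ \Longrightarrow\ \gamma\ge g,\qquad TF-F\le g\ \Longrightarrow\ \gamma\le g. \tag{2.2}$$

Indeed, telescoping compares $\langle\log|M_n\cdots M_1v|\rangle$ with $ng+O(1)$ for unit vectors $v$. The average of $\log|Mv|$ over $v$ is $\log\|M\|+O(1)$, uniformly in $M$. If the real or the imaginary $z$-axis is preserved by all the $M_n$, one may average over that axis instead, and the hypothesis is needed only there.

## 3 Perturbation theory

As in [6,7], we correct a test function order by order. Since the matrices are already random at $E=0$, we first eliminate the phases.

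### 3.1 The effective operator

Introduce the four *letters*

$$e=x\partial_y,\qquad f=y\partial_x,\qquad \bar e,\qquad\bar f .$$

Barred letters commute with unbarred ones, and each letter maps functions of any charge to functions of charge $0$. Put $N=Ee+\bar E\bar e$, $F^*(x,y)=F(y,x)$ and $\mathcal RF=\langle F(x,by)\rangle$. Taylor's formula gives

$$TF=\mathcal R\exp(N)F^* \tag{3.1}$$

to any order in $\varepsilon$, with a uniform remainder when $F$ is smooth.

Call $F$ *invariant* if $F^*=F$ and $F(x,\zeta y)=F(x,y)$ whenever $\zeta^d=1$. When $d=\infty$ this is required for all $|\zeta|=1$, and $d\mathbb Z$ means $\{0\}$.

Give $f,\bar e$ the weight $1$ and $e,\bar f$ the weight $-1$. For a word $W$ of total weight $k$, let $W^*$ be obtained by exchanging $e\leftrightarrow f$ and $\bar e\leftrightarrow\bar f$. For invariant $F$ one has $(WF)^*=W^*F$ and $\mathcal RWF=\mu_kWF$. Hence $T$ acts on words as $T_0+V$, where

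$$T_0W=\bar\mu_kW^*,\qquad VW=\mathcal R(\exp N-1)W^* .$$

Define linear maps $\Pi$ and $G$ by

$$\begin{aligned}
\Pi W&=\tfrac12(W+W^*), & GW&=\tfrac14(W-W^*) && (k\in d\mathbb Z),\\
\Pi W&=0, & GW&=\frac{W+\bar\mu_kW^*}{1-|\mu_k|^2} && (k\notin d\mathbb Z).
\end{aligned}\tag{3.2}$$

Then $(1-T_0)G=1-\Pi$. Set

$$\Omega=\sum_{j\ge0}(GV)^j1,\qquad \mathcal L=\Pi V\Omega=\sum_{i,j}E^i\bar E^jL_{ij}=\sum_n\varepsilon^n\mathcal L_n .$$

Each order contains finitely many words. From $\Omega=1+GV\Omega$ we obtain

$$(T-1)\Omega=\mathcal L . \tag{3.3}$$

The operator $\mathcal L$ preserves invariant functions. Since $d\geq2$, it starts at second order, with

$$\varepsilon^2\mathcal L_2=\Pi\Big(\frac a2N^2+\frac{N(\bar mEf+m\bar E\bar f)}{1-|m|^2}\Big). \tag{3.4}$$

### 3.2 The expansion along rays

Let $d\ge3$. Then $\Pi$ annihilates the weights $\pm2$, so that

$$\mathcal L_2=\frac a2(e\bar e+f\bar f)+\frac{\bar m\mathrm e^{2i\alpha}(ef+fe)+\text{c.c.}}{2(1-|m|^2)} . \tag{3.5}$$

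On the sphere $e=\partial_z$ and $f=-z^2\partial_z$. The real operator (3.5) is elliptic, because $(1+|m|^2)(1+|z|^4)>4|m||z|^2$.

Its index is zero. By the maximum principle, its kernel consists of the constants and its range does not contain $1$. So for each smooth invariant $g$ there is a smooth $\phi$, unique up to a constant and therefore invariant, for which $\mathcal L_2\phi+g$ is constant. It can be chosen to depend smoothly on $\alpha$.

Starting from $\frac12\log(|x|^2+|y|^2)$, we can therefore construct an invariant formal series $F$ of charge $1$ such that

$$\mathcal LF=\sum_{n\ge2}\gamma_n(\alpha)\varepsilon^n. \tag{3.6}$$

Applying Eq. (2.2) to a truncation of $\Omega F$ proves Eq. (1.3).

### 3.3 The leading term

Let $t=\log|z|^2$. A smooth radial function of charge $\nu$ has the form

$$F=\frac\nu2\log|xy|+\Phi(t),\qquad \int\Phi''\,dt=\frac\nu2,\qquad \Phi''=O(\mathrm e^{-|t|}).$$

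The letters act by

$$\begin{aligned}
eF&=z^{-1}(\Phi'+\nu/4), & e\big(z^k\bar z^lg(t)\big)&=z^{k-1}\bar z^l(\partial_t+k)g,\\
fF&=-z(\Phi'-\nu/4), & f\big(z^k\bar z^lg(t)\big)&=-z^{k+1}\bar z^l(\partial_t+k)g,
\end{aligned}\tag{3.7}$$

and by the conjugate rules.

The operator (3.5) commutes with rotations, so the leading term of $F$ is radial. At second order Eq. (3.6) reads

$$a\big((\cosh t-c)\Phi''+c/4\big)=\gamma_2 .$$

Dividing by $\cosh t-c$ and integrating gives

$$\gamma_2=a\Big(\frac1{2J(c)}+\frac c4\Big),\qquad J(c)=\int\frac{dt}{\cosh t-c}=\frac{2\vartheta}{\sin\vartheta}, \tag{3.8}$$

which is Eq. (1.4).

The angular mean of $\gamma$ is convex in $\log\varepsilon$, with right derivative $\rho(\{|E|\le\varepsilon\})$. The mean density in this disc therefore tends to $a/\pi$ times the angular mean of $1/J$. With $c_0=2|m|/(1+|m|^2)$, the angular mean of $J$ is

$$\int\frac{dt}{\sqrt{\cosh^2t-c_0^2}}\le\frac{\pi}{\sqrt{1-c_0^2}}=\pi a,$$

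and the inequality is strict if $m\ne0$. Jensen's inequality completes the proof of Result 1.

## 4 The order at which the power series fails

The case $d=2$ is treated in Appendix B. For $d\ge3$, $k_*$ is the first $n$ for which $\varepsilon^n\gamma_n(\alpha)$ is not a polynomial.

### 4.1 Non-zero mean

Let $m\ne0$. If $\varepsilon^2\gamma_2$ were a quadratic form, then $\gamma_2$, being even in $2\alpha-\arg m$, would be affine in $c$. By Eq. (1.4) and analytic continuation, $\sin\vartheta/\vartheta$ would be periodic. It is not, so $k_*=2=2\ell-2$.

### 4.2 Zero mean

Let $m=0$, so that $\ell\ge3$ and $\mathcal L_2=L:=\frac12(e\bar e+f\bar f)$. For $F=\nu\log|x|+U(z)$ one has $LF=\frac12(1+|z|^4)U_{z\bar z}$. In terms of the average

$$[\phi]=\frac2{\pi^2}\int\frac{\phi\,d^2z}{1+|z|^4},$$

Green's formula gives $[LF]=\nu/2\pi$. Solving Poisson's equation shows that $L$ is a bijection from smooth functions of arbitrary charge, modulo constants, onto smooth functions on the sphere. Taking $LF$ as the unknown in Eq. (3.6), we find

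$$\sum_n\gamma_n\varepsilon^n=\frac{E\bar E}{2\pi}\Big[\Big(1+\sum_{i+j\ge3}E^{i-1}\bar E^{j-1}L_{ij}L^{-1}\Big)^{-1}1\Big]^{-1}. \tag{4.1}$$

Negative powers can come only from the $L_{i0}$ and their conjugates $L_{0i}$.

Consider the contributions to $L_{i0}$. The term $\Pi V1$ gives $\Pi e^i/i!$, which vanishes unless $d$ divides $i$. In a term with several factors $V$, suppose that the first to act supplies $e^{n}$ and the last supplies $e^{n'}$. The first carries the factor $\bar\mu_n$. To survive $\Pi$, the last must act on a word of weight $\pm n'$ modulo $d$, which carries a factor $\mu_{\pm n'}$ from the preceding $\mathcal R$. Hence $n,n'\ge q$.

It follows that $L_{i0}=0$ for $i<\ell$, and that

$$L_{\ell0}=\Pi\Big(\frac{e^\ell}{\ell!}+\mathbf 1_{\ell=2q}\,\frac{\bar\mu_q\,e^q(f^q+\mu_qe^q)}{(q!)^2(1-|\mu_q|^2)}\Big). \tag{4.2}$$

For the uniform law all the $L_{i0}$ vanish, and $k_*=\infty$.

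For any other law, a negative power of $\bar E$ in Eq. (4.1) needs at least two factors $L_{i0}$. Thus $k_*\ge2\ell-2$. At order $2\ell-2$ the only possible non-polynomial monomials are $E\bar E\lambda^2$ and its conjugate, where $\lambda=E^{\ell-1}/\bar E$.

The quantity $(i-1)+(\ell-1)(j-1)$ is positive for every non-zero $L_{ij}$ with $i+j\geq3$, except at $(\ell,0)$, where it vanishes. So only $L_{\ell0}$ contributes to the coefficient $g_k$ of $E\bar E\lambda^k$:

$$\sum_kg_k\lambda^k=\frac1{2\pi Z(\lambda)},\qquad Z(\lambda)=\sum_k(-\lambda)^k[S^k1],\qquad S=L_{\ell0}L^{-1}. \tag{4.3}$$

This series is the constant value of $(L+\lambda L_{\ell0})F$ for a formal $F$ of charge $1$. Subtracting a multiple of the charge from $L_{\ell0}$ therefore changes only $g_1$.

Let $\sigma^2R(\sigma)$ be the even part of $\prod_{j=0}^{q-1}(\sigma+j)(\sigma+j+1)$. The polynomial $R$ is even and monic of degree $2q-2$, with non-negative coefficients. By Eq. (3.7), for radial $F$,

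$$(-1)^q(\Pi e^qf^q)F=R(\partial_t)\Phi''+\text{const}\cdot\nu,\qquad LF=\Phi''\cosh t . \tag{4.4}$$

When $2q<d$ we may thus take $S\phi=R(\partial_t)(\phi/\cosh t)$, up to a non-zero factor. The next subsection then gives $g_2\ne0$, so that $k_*=2\ell-2$. The case $d\le2q$ is treated in Appendix A.

### 4.3 A lower bound on the even coefficients

We give the estimate in a form that will also serve in Section 5. Let $s(t)$ be either $1/\cosh t$ or $1/(1+t^2/2)$. Let $R$ be any real, even, monic polynomial of degree $2p-2\ge2$. Put

$$S\phi=R(\partial_t)(s\phi),\qquad [\phi]=\int\phi\,s\,dt\Big/\!\int s\,dt,$$

and define $Z$ as in Eq. (4.3). For the first choice of $s$, this is the previous average restricted to radial functions. We claim that for some $\kappa>0$ and all $k\geq1$,

$$-\big(\text{coefficient of }\lambda^{2k}\text{ in }1/Z\big)\ \ge\ \kappa^k\,\big((2p-2)\,2k\big)! \tag{4.5}$$

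In both cases $\partial_t^2s^j=-Cj(j+1)s^{j+2}+\text{lower powers}$, with $C=1$ or $2$. Hence $S$ preserves polynomials in $s$. Integration by parts shows that it is symmetric for the scalar product $[\phi\psi]$.

Let $S_\perp\phi=S\phi-[S\phi]$ and $\phi_k=S_\perp^k1$. Write $(1+\lambda S)^{-1}1=Z\,(1+\psi)$ with $[\psi]=0$. Separating the mean from the remainder gives $(1+\lambda S_\perp)\psi=-\lambda\phi_1$, and the Schur complement formula

$$1/Z=1+\lambda[S1]-\lambda^2\big[\phi_1(1+\lambda S_\perp)^{-1}\phi_1\big].$$

The left side of Eq. (4.5) is therefore $[\phi_k^2]$, and no cancellation can occur.

The polynomial $\phi_k$ has degree $(2p-1)k$. Its leading coefficient has modulus at least

$$\prod_{i=0}^{k-1}\prod_{j=1}^{2p-2}\big((2p-1)i+j\big)\ \ge\ \big((2p-2)k\big)!$$

In the variable $s$, the measure $s\,dt$ has a density bounded below on $(0,1)$. A monic polynomial of degree $n$ has $L^2(0,1)$ norm at least that of the monic Legendre polynomial, which is at least $4^{-n}(2n+1)^{-1/2}$. Together with $(n!)^2\ge4^{-n}(2n)!$, this proves Eq. (4.5).

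### 4.4 The density of states

Let $k=k_*<\infty$. In every case, including $d=2$, we have $\gamma=P+O(|E|^k)$ for a polynomial $P$. Suppose that $\rho$ had a $C^{k-2}$ density near $0$. Then $\Delta(\gamma-P)=P_1+o(|E|^{k-2})$ for a polynomial $P_1$ of degree at most $k-2$.

The functions $u_\varepsilon(E)=\varepsilon^{-k}(\gamma-P)(\varepsilon E)$ are bounded by $C|E|^k$ on any fixed disc for small $\varepsilon$. Their Laplacians are thus bounded as distributions. This forces $P_1$ to be homogeneous of degree $k-2$, and $\Delta u_\varepsilon\to P_1$ locally uniformly.

By interior estimates, a subsequence of $u_\varepsilon$ converges locally uniformly. By Liouville's theorem its limit is a homogeneous polynomial of degree $k$. This contradicts the form of $\gamma_k$ when $d\ge3$, and Eq. (B.3) when $d=2$. With Appendices A and B, Result 2 is proved.

## 5 Divergence of the expansion along rays

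Assume the hypotheses of Result 3. Then $d=\infty$, and we rotate so that $m\ge0$. Let $p\ge2$ be the first index with $\mu_p\ne m^p$, and put $w=\mathrm e^{2i\alpha}$.

We continue $\gamma_n$ to complex $w$, exhibit one large Laurent coefficient, and return to real directions by potential theory. This way of proving divergence for almost all values of a parameter is known from the theory of normal forms [10].

### 5.1 Continuation in the angle and the upper bound

A word of weight $0$ has even length $n$. By Eq. (3.7) it sends a radial $F$ of charge $1$ to

$$\pm\mathrm e^{kt}\prod_{i=1}^{n-1}(\partial_t+k_i)\,(\Phi'\pm\tfrac14),\qquad |k|,|k_i|\le n .$$

If the word contains both barred and unbarred letters, some $k_i$ vanishes. Otherwise $k=0$, and the term in $\Phi'$ cancels in $W+W^*$, since the exchange reverses $t$. Therefore

$$\mathcal L_nF=A_n(w)+D_n\Phi'',\qquad D_n=\sum_{j=0}^{n-2}p_{nj}(t,w)\,\partial_t^j . \tag{5.1}$$

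The coefficients are Laurent polynomials in $\mathrm e^t$ and $w$, of degree at most $n$ in each. Moreover $p_{nj}$ has the parity of $j$ as a function of $t$.

Let $\|\cdot\|$ denote the sum of the moduli of the coefficients. Since $\sup|\mu_k|<1$, the coefficients of the words in $\mathcal L_n$ have total modulus at most $C^n$. Hence

$$\|p_{nj}\|\le C^nn^{n-2-j},\qquad\|A_n\|\le C^nn^n .$$

We have $D_2=a\xi$, where $\xi=\cosh t-c$ and $c=m(w+w^{-1})/(1+m^2)$. Define $Y=\sum_{n\geq0}\varepsilon^nY_n$ by $\sum_k\varepsilon^{k-2}D_kY=1$. By Eq. (3.6), $\Phi''$ equals $Y$ times an invertible series independent of $t$, and

$$\sum_n(\gamma_n-A_n)\varepsilon^{n-2}=\Big(2\int Y\,dt\Big)^{-1}. \tag{5.2}$$

For $n\ge2$, $Y_n$ is a sum of at most $2^n$ terms

$$\pm D_2^{-1}D_{k_1}D_2^{-1}\cdots D_{k_r}D_2^{-1}1,\qquad k_i\ge4,\quad \sum(k_i-2)=n .$$

Every intermediate function has the form $P(\mathrm e^t,w)\xi^{-h}$, where $h$ and the degree of $P$ are $O(n)$. A derivative multiplies $\|P\|$ by at most $Cn$, so $D_k$ multiplies it by at most $C^kn^{k-2}$.

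The function $Y_n$ is even in $t$. When $|w|=1$ it vanishes at $t=\pm\infty$, because the coefficients of $\Phi''$ do. Re-expanding it in powers of $\xi$ costs a factor $C^n$ and gives

$$Y_n=\sum_{h=1}^{3n/2+1}y_{nh}(w)\,\xi^{-h},\qquad \|y_{nh}\|\le C^nn!,\qquad\deg y_{nh}=O(n). \tag{5.3}$$

Now $\int\xi^{-h}dt=J^{(h-1)}(c)/(h-1)!$, which is controlled by Cauchy's estimates. Bounds of the form $C^nn!$ survive the inversion in Eq. (5.2), because $\prod n_i!\le(\sum n_i)!$. Consequently $\gamma_n$ is holomorphic and

$$|\gamma_n(w)|\le C^nn! \tag{5.4}$$

locally uniformly, wherever $w\neq0$ and $J$ continues analytically without vanishing.

By its integral representation, $J$ is holomorphic and non-zero off $[1,\infty)$. So Eq. (5.4) holds on $\mathbb C\setminus\{0\}$ if $m=0$, and on the complement of $[0,m]\cup[1/m,\infty)$ if $m>0$. This proves the upper bound in Eq. (1.5).

For $m>0$, $\delta=1-c$ is a local coordinate at $w=m$. By Eq. (3.8), $J$ is meromorphic in $\sqrt\delta$ there, with a simple pole. Thus Eq. (5.4) also holds on a fixed punctured disc in the variable $\sqrt\delta$.

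### 5.2 The lower bound

Suppose that $(|\gamma_n|/n!)^{1/n}\to0$ on a set of directions of positive measure. By Egorov's theorem the convergence is uniform on a compact set of positive length. The functions $n^{-1}\log(|\gamma_n|/n!)$ are subharmonic and locally uniformly bounded above. By the two-constants theorem [11], they tend to $-\infty$ locally uniformly on the domains just described.

Cauchy's formula then bounds by $o(1)^n\,n!$ every Laurent coefficient of $\gamma_n$ of index $O(n)$. Here the variable is $w$ if $m=0$, and $\sqrt\delta$ if $m>0$. We contradict this for

$$n=2+(2p-2)k,\qquad k\text{ even}.$$

If $m=0$, then $p=q$ and the coefficient of $w^{qk}$ in $\gamma_n$ is $g_k$. Eq. (4.5) gives the contradiction.

If $m>0$, we use the following fact, proved in Appendix C:

$$p_{n,n-2}(0,m)=0\quad(n<2p),\qquad K:=p_{2p,2p-2}(0,m)\ne0 . \tag{5.5}$$

Put $t=\sqrt\delta\,t'$ and $\varepsilon=\varrho\,\delta^{p/(2p-2)}$, and let $\delta\downarrow0$. The coefficient of $\partial_{t'}^j$ in $\delta^{-1}\varepsilon^{n-2}D_n$ is

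$$\varrho^{n-2}\,\delta^{\frac{n-2}{2p-2}-1+\frac{n-2-j}2}\,p_{nj}.$$

For $n\ge2p$ this tends to zero unless $(n,j)=(2p,2p-2)$. For $4\le n<2p$, parity and Eq. (5.5) give $p_{n,n-2}=O(\delta)$ and $p_{n,n-3}=O(\sqrt\delta)$, so it tends to zero for every $j$. Hence, order by order in $\varrho$,

$$\delta^{-1}\sum_n\varepsilon^{n-2}D_n\ \longrightarrow\ a\big(s^{-1}+\lambda\,\partial_{t'}^{2p-2}\big),\qquad s=\frac1{1+t'^2/2},\quad\lambda=\frac Ka\varrho^{2p-2}.$$

The coefficients converge locally uniformly with all their derivatives. It follows that $\delta Y\to a^{-1}s\,(1+\lambda S)^{-1}1$ at each order, with $S$ as in Section 4.3 and $R(\sigma)=\sigma^{2p-2}$.

This limit may be integrated over $t'$. Indeed, by Eq. (5.3) each order of $\delta Y$ is a polynomial of bounded degree in $\delta/\xi$, without constant term. Its coefficients converge, by interpolation at finitely many points $t'$, and $0<\delta/\xi\le s$.

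Since $A_n$ is regular at $w=m$, Eq. (5.2) now yields, for $n=2+(2p-2)k$ and $k\geq1$,

$$\lim_{\delta\downarrow0}\delta^{pk-1/2}\gamma_n=\frac{a}{2\sqrt2\,\pi}\Big(\frac Ka\Big)^k\times\big(\text{coefficient of }\lambda^k\text{ in }1/Z\big). \tag{5.6}$$

The left side is a Laurent coefficient of index $O(n)$. By Eq. (4.5) its modulus is at least $\kappa^nn!$ for even $k$, with a new $\kappa>0$. This contradiction proves Result 3.

## 6 Discussion

The power series of [3] is special to uniform phases. Every other law produces, at a finite order, a homogeneous term which is not a polynomial. When $m\neq0$ or $d=2$, this already rules out a continuous density of states at the band centre.

Two cases of the divergence problem remain. The first concerns laws with $\sup|\mu_k|=1$, for which the estimates of Section 5.1 do not apply. The second is the wrapped Cauchy family. There the factor $\mu_p-m^p$ in Eq. (C.3) vanishes for every $p$, so a divergence of Eq. (1.2) would need a different mechanism.

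## Appendix A. Phases on a polygon

Let $m=0$ and $3\le d\le2q$, with $d$ finite. Define $S_-=e^dL^{-1}$, $S_+=f^dL^{-1}$ and $S_1=S_++S_-$. Let $S_0$ be $(-1)^q(\Pi e^qf^q)L^{-1}$, with the multiple of the charge in Eq. (4.4) removed. In place of positivity, we use the transcendence of $\pi$.

Put $|z|^2=\tan\tau$. Then $1/\cosh t=\sin2\tau$ and $\partial_t=\frac12\sin2\tau\,\partial_\tau$. On radial functions $[g]=\frac2\pi\int_0^{\pi/2}g\,d\tau$.

If $LF=z^kg(\tau)$ with $k\le0$, then

$$y\partial_yF=z^kH,\qquad H=2\int_0^\tau g .$$

This follows from $LF=\cosh t\;\bar z\partial_{\bar z}(y\partial_yF)$ and the vanishing of $y\partial_yF$ at $z=0$. With $B(\sigma)=\prod_{k=1}^{d-1}(\sigma-k)$, Eq. (3.7) gives

$$\begin{aligned}
S_-g&=z^{-d}B(\partial_t)H, & S_+(z^{-d}g)&=(-1)^dB(\partial_t)H,\\
S_0g&=R(\partial_t)(g\sin2\tau), & S_0(z^{-d}g)&=z^{-d}(\partial_t-d)R(\partial_t-d)H .
\end{aligned}\tag{A.1}$$

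Let $\mathcal A_j$ be the rational span of the functions $\tau^k\cos2n\tau$ and $\tau^k\sin2n\tau$ with $0\le k\le j$. Integration from $0$ maps $\mathcal A_j$ into $\mathcal A_{j+1}$. The operator $\partial_t$ preserves $\mathcal A_j$ and sends $\tau^j$ into $\mathcal A_{j-1}$. The average of an element of $\mathcal A_j$ is a Laurent polynomial in $\pi$, with rational coefficients and degree at most $j$.

Since $B(0)\ne0$ and $R(d)>0$, there are non-zero rationals $r_2,r_3$ with

$$S_+S_-1\in r_2\tau^2+\mathcal A_1,\qquad S_+S_0S_-1\in r_3\tau^3+\mathcal A_2 .$$

Also $S_0S_+S_-1$ and $S_+S_-S_01$ belong to $\mathcal A_2$. The exchange $x\leftrightarrow y$ swaps $S_+$ and $S_-$, and functions of non-zero weight have zero average. Hence

$$I_2=[S_1^21],\qquad I_3=[(S_0S_1^2+S_1S_0S_1+S_1^2S_0)1]$$

have degrees exactly $2$ and $3$ in $\pi$. In particular $I_2\ne0$.

If $d<2q$, then $S=S_1/(2\,d!)$ and $[S1]=0$. So $g_2$ is a non-zero multiple of $I_2$, and $k_*=2d-2$.

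If $d=2q$, then $\mu_q$ is real and $S=\beta_1S_1+\beta_0S_0$, where by Eq. (4.2) $\beta_0\neq0$ and

$$2\Big|\frac{\beta_1}{\beta_0}\Big|=|\mu_q|+\binom{2q}q^{-1}\frac{1-\mu_q^2}{|\mu_q|}. \tag{A.2}$$

The numbers $v_k=[S_0^k1]-[S_01]^k$ have degree at most $0$ in $\pi$. By the symmetry of $S_0$, the coefficient of $\pi^0$ in $v_2$ is the variance over a full period of the non-constant trigonometric polynomial $S_01$. So $v_2$ has degree exactly $0$.

Now $g_2=0$ means $\beta_1^2I_2+\beta_0^2v_2=0$. By Eq. (A.2) this holds for at most two values of $|\mu_q|$. If $g_3$ also vanished, we would have $\beta_1^2I_3+\beta_0^2v_3=0$, and thus $I_2v_3=I_3v_2$. The left side has degree at most $2$ and the right side has degree $3$, which is impossible. At the exceptional values, therefore, $2\ell-2<k_*\le2+3(\ell-2)$.

## Appendix B. Random signs

Let $d=2$, so that $b=\pm1$ and $m$ is real. Eq. (3.4) becomes

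$$4(1-m^2)\mathcal L_2=H_\alpha:=\sum_{j=1,2}(\mathrm e^{i\alpha}X_j+\mathrm e^{-i\alpha}\bar X_j)^2,\qquad X_1=e+mf,\quad X_2=f+me .$$

For any smooth invariant $F$, Eq. (3.3) provides $\tilde F$ of the same charge with

$$T\tilde F-\tilde F=\varepsilon^2\mathcal L_2F+O(\varepsilon^3). \tag{B.1}$$

In particular $\gamma=O(\varepsilon^2)$.

On the sphere, the two vector fields have coefficients $X_1(z)=1-mz^2$ and $X_2(z)=m-z^2$. The quartic $Q=X_1(z)^2+X_2(z)^2$ has four simple zeros, none of them on the real or imaginary axis. Take

$$F=\log|x|+U(z),\qquad U(z)=\frac{2\beta}\pi\int\log|z-z'|\,\frac{d^2z'}{|Q(z')|},$$

with $\beta>0$ chosen to make the total mass equal to $1$. The measure is preserved by $z\to-z$ and $z\to1/z$. So $F$ is invariant and smooth away from the zeros of $Q$, and $U_{z\bar z}=\beta/|Q|$.

Near a zero $z_0$, put $\zeta=\int_{z_0}^zQ^{-1/2}$. Then $v=\zeta^2$ is a local coordinate and $U-\beta|v|$ is harmonic.

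The function $(X_1X_1+X_2X_2)F$ equals $QU_{zz}+\frac12Q'U_z$ plus a polynomial in $z$. It is holomorphic on the sphere away from the zeros, because $(Q\partial_z+\frac12Q')|Q|^{-1}=0$. It is bounded near them, because $Q\partial_z^2+\frac12Q'\partial_z=\partial_\zeta^2$ annihilates $|\zeta|^2$. Hence it is a constant $C_0$, and

$$H_\alpha F=h_\alpha+2\beta\Big(\frac{|X_1(z)|^2+|X_2(z)|^2}{|Q(z)|}-1\Big),\qquad h_\alpha=2\beta+2\,\mathrm{Re}(C_0\mathrm e^{2i\alpha}). \tag{B.2}$$

The bracket is non-negative. It vanishes exactly where $\mathrm{Im}(X_1\bar X_2)=(1-m^2)\,\mathrm{Im}\,z^2$ does, that is, on the two axes including $\infty$.

We next smooth $F$. In each disc $|v|\le\eta$, replace $|v|$ by $\eta\chi(v/\eta)$. Here $\chi$ is smooth, radial and convex, equals $|v|$ outside the unit disc, and has $\Delta\chi>0$. The operator $H_\alpha$ is elliptic at $z_0$, since $X_2=\pm iX_1\ne0$ there. So $H_\alpha F\ge\kappa/\eta-C>h_\alpha$ on these discs when $\eta$ is small. The new $F$ is smooth and invariant, and $H_\alpha F\ge h_\alpha$ with equality exactly on the axes.

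For $\alpha=0$ the matrices preserve the real axis, and for $\alpha=\pi/2$ the imaginary axis. Eqs. (2.2) and (B.1) then give

$$4(1-m^2)\gamma=h_\alpha\varepsilon^2+O(\varepsilon^3)\qquad(\alpha=0,\ \pi/2).$$

For $\alpha=\pm\pi/4$, use the invariant functions

$$\phi_1=\frac{(\mathrm{Im}\,z^2)^2}{(1+|z|^2)^4},\qquad\phi_2=\frac{|z|^2}{(1+|z|^2)^2}.$$

On the axes, $H_\alpha\phi_1$ is a positive multiple of $\sum_j\big(\mathrm{Im}(z\mathrm e^{i\alpha}X_j(z))\big)^2$, and is positive except at $0$ and $\infty$. At these two points $H_\alpha\phi_2>0$. Choosing first $\eta_2$ and then $\eta_1$ small, compactness gives

$$H_\alpha\big(F+\eta_1(\phi_1+\eta_2\phi_2)\big)>h_\alpha$$

on the whole sphere. As $h_{\pi/4}+h_{-\pi/4}=h_0+h_{\pi/2}$, there is a $\kappa>0$ such that for small $\varepsilon$

$$\gamma(\varepsilon\mathrm e^{i\pi/4})+\gamma(\varepsilon\mathrm e^{-i\pi/4})-\gamma(\varepsilon)-\gamma(i\varepsilon)\ge\kappa\varepsilon^2 . \tag{B.3}$$

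This combination vanishes for every quadratic form. Hence $k_*=2$.

## Appendix C. Proof of Eq. (5.5)

By Eq. (3.7), the coefficient of the highest derivative at $t=0$ is obtained from a word by the commutative substitution

$$e\to1/z,\qquad\bar e\to z,\qquad f\to-z,\qquad\bar f\to-1/z .$$

A word of weight $k$ becomes $\pm z^k$, the star becomes $z\to-1/z$, and $\mathcal Rz^k=\mu_kz^k$.

At $w=m$ we write $E=m\sigma$ and $\bar E=\sigma$, treating $E$ and $\bar E$ as independent variables, so that $\varepsilon^2=m\sigma^2$. The image of $\mathcal L$ is $\Lambda=\sum_n\varepsilon^np_{n,n-2}(0,m)$. If $\omega$ is the image of $\Omega$, Eq. (3.3) becomes

$$\mathcal K\omega=\omega+\Lambda,\qquad \mathcal Kg=\mathcal R\big(\mathrm e^{\sigma z+m\sigma/z}g(-1/z)\big). \tag{C.1}$$

The coefficient of $z^0$ in $\omega$ is $1$, since $W-W^*$ has image zero when $W$ has weight zero.

Define a linear form $\Gamma$, with values in formal series in $\sigma$, by $\Gamma(1)=1$ and $\Gamma(\mathcal Kz^k)=\Gamma(z^k)$ for $k\ne0$. At each order, the conditions for $\pm k$ form a system of determinant $1-|\mu_k|^2\neq0$, so $\Gamma$ exists and is unique.

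Apply $\Gamma$ to Eq. (C.1). The series $\omega-\mathrm e^{m\sigma z}$ has no term in $z^0$, and $\mathcal K\mathrm e^{m\sigma z}=\mathcal R\mathrm e^{\sigma z}$. This gives

$$\Lambda=\sum_{k\ge p}(\mu_k-m^k)\frac{\sigma^k}{k!}\,\Gamma(z^k). \tag{C.2}$$

Each power of $\sigma$ in $\mathcal K$ changes $|k|$ by at most one. By induction, $\Gamma(z^k)=\Gamma_k\sigma^{|k|}+\text{higher powers}$, where $\Gamma_0=1$ and, for $k>0$,

$$\Gamma_k=(-1)^k\sum_{j=0}^k\frac{\bar\mu_j\Gamma_{-j}}{(k-j)!},\qquad\Gamma_{-k}=(-1)^k\sum_{j=0}^k\frac{m^{k-j}\mu_j\Gamma_j}{(k-j)!}.$$

For $0<k<p$ we have $\mu_k=m^k$, and the solution is $\Gamma_k=(-1)^k/k!$, $\Gamma_{-k}=0$. For $k=p$ the system reads

$$\Gamma_p=(-1)^p\Big(\frac1{p!}+\bar\mu_p\Gamma_{-p}\Big),\qquad\Gamma_{-p}=(-1)^p\mu_p\Gamma_p-\frac{m^p}{p!}.$$

Solving it and substituting in Eq. (C.2), we obtain

$$\Lambda=(-1)^p\,\frac{(\mu_p-m^p)(1-m^p\bar\mu_p)}{(p!)^2(1-|\mu_p|^2)}\,\sigma^{2p}+O(\sigma^{2p+1}). \tag{C.3}$$

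The coefficient is non-zero, which proves Eq. (5.5).

## Appendix D. The invariant distribution for uniform phases

In Section 4 of [3], the distribution of $r=|\psi_n/\psi_{n-1}|$ is expanded as $\sum_k(|E|^2/4)^kP_k(r)$. The coefficients are defined by $P_0=r/(1+r^4)$ and a recursion of the form

$$(1+r^4)P_k=\sum_{n=1}^k\mathcal D_nP_{k-n},\qquad\mathcal D_1=-\Big(\frac14+r^4+\frac{r^8}4\Big)\partial_r^2+\cdots .$$

Each $\mathcal D_n$ has order at most $2n$ and Laurent polynomial coefficients. It is shown there that $P_k$ is a combination of the functions $r(1+r^4)^{-j}$ and $r^3(1+r^4)^{-j}$ with $j\geq1$.

By induction, $P_k$ has a pole of order $3k+1$ at each root $r_0$ of $1+r^4$, and only $n=1$ contributes to its leading part. Thus $N_k=(1+r^4)^{3k+1}P_k$ is a polynomial of degree at most $12k+3$, with

$$|N_k(r_0)|=8^k\prod_{j=1}^k(3j-2)(3j-1)\ \ge\ (2k)!$$

For any compact set $I\subset(0,\infty)$ of positive measure, the Remez inequality [12] gives $|N_k(r_0)|\le C_I^{\,k}\sup_I|N_k|$. By Egorov's theorem,

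$$\limsup_{k\to\infty}\big(|P_k(r)|/(2k)!\big)^{1/k}>0\qquad\text{for almost every }r>0 .$$

Normalising the series multiplies $P_k$ by a fixed non-zero constant and adds multiples of lower terms. The same conclusion therefore holds for the normalised distribution.

## References

[1] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[2] J. Feinberg and A. Zee, Phys. Rev. E **59**, 6433 (1999); cond-mat/9706218.

[3] B. Derrida, J. L. Jacobsen and R. Zeitak, J. Stat. Phys. **98**, 31 (2000); cond-mat/9906235.

[4] M. Kappus and F. Wegner, Z. Phys. B **45**, 15 (1981).

[5] B. Derrida and E. Gardner, J. Physique **45**, 1283 (1984).

[6] M. Campanino and A. Klein, Commun. Math. Phys. **130**, 441 (1990).

[7] C. Sadel and H. Schulz-Baldes, Ann. Probab. **38**, 2224 (2010); arXiv:0802.2909.

[8] A. Amir, N. Hatano and D. R. Nelson, Phys. Rev. E **93**, 042310 (2016); arXiv:1512.05478.

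[9] I. Ya. Goldsheid and B. A. Khoruzhenko, Israel J. Math. **148**, 331 (2005); math-ph/0312022.

[10] R. Pérez-Marco, Ann. of Math. **157**, 557 (2003).

[11] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

[12] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995).
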